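# Topological types of solution sets of vector inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Existence theorems for vector quasivariational inclusion problems often assume that certain solution sets are acyclic. We ask what these sets can be. Under the convexity, closedness, hemicontinuity and pseudomonotonicity conditions of Sach and Tuan, the solution set on a compact convex subset of any Hausdorff topological vector space is shown to have trivial shape. Hence it is acyclic, and it is contractible if it is a polyhedron. For linear vector optimization over polytopes a complete classification is given: up to piecewise linear homeomorphism, the efficient sets, and also the weakly efficient sets, are exactly the collapsible polyhedra. This classification does not extend to pseudomonotone problems: a Lipschitz weakly pseudomonotone vector variational inequality in $\mathbb R^3$ is constructed whose solution set is a non-collapsible polyhedron.

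**Keywords** Quasivariational inclusion problem · Pseudomonotonicity · Acyclic set · Efficient set · Collapsible polyhedron

## 1 Introduction

Many vector equilibrium problems are covered by the following model of Sach and Tuan [19], in which $A,B,C,F$ are set-valued maps and $\alpha$ is a relation between subsets of a topological vector space.

Problem $(P_\alpha)$: Find $(z_0,x_0)\in B(z_0,x_0)\times A(z_0,x_0)$ such that
$$\alpha(F(z_0,x_0,x_0,\eta),C(z_0,x_0,x_0,\eta)),\quad \forall\eta\in A(z_0,x_0).$$

The method of [19] is to freeze the first two variables and to apply a fixed point theorem to the solution map of the frozen problem. The latter has the following form, where $K$ is a compact convex set and $P(x)\subset K$ consists of the points $\eta$ at which the relation fails.

Problem $(P)$: Find $x\in K$ such that $P(x)=\emptyset$.

Theorems 3.1–3.4 of [19] all assume that solution sets of such problems are acyclic. That paper verifies this assumption only in cases where the sets are convex. Convexity is usually lost in the following two basic examples.

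(i) *Vector variational inequalities.* Here $P(x)=\{\eta\in K:\Phi(x)(\eta-x)\in-\operatorname{int}C\}$, where $\Phi(x)$ is a linear operator and $C$ is a convex cone. The map $\Phi$ is *weakly pseudomonotone* if, for $x,\eta\in K$,
$$\Phi(x)(\eta-x)\notin-\operatorname{int}C\ \Longrightarrow\ \Phi(\eta)(\eta-x)\notin-\operatorname{int}C.\tag{1.1}$$

(ii) *Vector optimization.* Here $P(x)=\{\eta\in K:f(x)-f(\eta)\in\operatorname{int}C\}$, and the solutions are the weakly efficient points. We speak of a *linear problem* if $K$ is a polytope, $f$ is linear and $C=\mathbb R^m_+$. In that case $x$ is *efficient* if $\eta\in K$ and $f(\eta)\le f(x)$ imply $f(\eta)=f(x)$.

Connectedness of solution sets of vector variational inequalities and equilibrium problems is studied in [5,9,13,23]. These papers use scalarization and require monotonicity or pseudomonotonicity of the scalarized problems. For vector optimization, connectedness of weakly efficient sets is treated in [14,20], and contractibility of efficient sets, under convexity or strict quasiconvexity assumptions, in [3,14,17].

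The purpose of this paper is to find out which spaces occur as solution sets. There are three main results.

Theorem 3.1 applies to arbitrary relations satisfying conditions (H1)–(H5) of Sect. 2, which are taken from [19]. It says that $K$ can be mapped into any neighbourhood of the solution set by a continuous map fixing all solutions. The proof uses no scalarization, local convexity or fixed point theorem. As a consequence, the acyclicity assumption of [19, Theorem 3.4] follows from the other assumptions of that theorem. Another consequence is that polyhedral solution sets are contractible.

Theorem 3.2 determines the solution sets of linear problems up to piecewise linear homeomorphism. The exact condition is collapsibility, which is stronger than contractibility. For instance, the dunce hat [22] never occurs.

Theorem 3.3 shows that a non-collapsible polyhedron does occur in example (i) under condition (1.1). Thus pseudomonotone problems have topological types which no linear problem has. We do not decide whether they realize every contractible polyhedron. Every such polyhedron is realized after multiplication by a cube (Corollary 3.1).

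Applications to Problem $(P_\alpha)$ and to examples (i) and (ii) are given in Sect. 4.

## 2 Preliminaries

Unless otherwise stated, $K$ is a nonempty compact convex subset of a Hausdorff topological vector space $X$. For $P:K\longrightarrow2^K$ we put
$$M(\eta)=\{x\in K:\eta\notin P(x)\},\qquad S=\{x\in K:P(x)=\emptyset\}=\bigcap_{\eta\in K}M(\eta).$$
A set is *star-shaped about* $p$ if it contains $p$ and, with each of its points $x$, the segment $[x,p]$. We call $P$ *radial* if the following conditions hold.

(R1) Each set $P(x)$ is convex.

(R2) Each set $M(\eta)$ is star-shaped about $\eta$. Equivalently, $x\notin P(x)$ for all $x$, and $\eta\in P(u)$ with $u\in\,]x,\eta[$ implies $\eta\in P(x)$.

(R3) If $P(x)\ne\emptyset$, then some point belongs to $P(x')$ for all $x'$ in a neighbourhood of $x$.

Let $\alpha,\beta$ be relations on $2^Y$, where $Y$ is a topological vector space, and let $f,c,g,d:K\times K\longrightarrow2^Y$. We abbreviate $\alpha(f(x,\eta),c(x,\eta))$ to $\alpha(x,\eta)$ and $\beta(g(x,\eta),d(x,\eta))$ to $\beta(x,\eta)$. A bar denotes negation. The hypotheses of [19, Propositions 2.1 and 2.2] then read as follows, for all $x,\eta\in K$.

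(H1) $\alpha(x,\eta)$ implies $\beta(x,\eta)$.

(H2) The set $s(\eta)=\{x\in K:\beta(x,\eta)\}$ is closed.

(H3) The set $t(x)=\{\eta\in K:\overline\alpha(x,\eta)\}$ is convex and does not contain $x$.

(H4) If $x\neq\eta$ and $\overline\alpha(x,\eta)$, then $\overline\alpha(u,\eta)$ for some $u\in\,]x,\eta[$.

(H5) If $x\ne\eta$, $u\in\,]x,\eta[$ and $\beta(x,u)$, then $\alpha(u,\eta)$.

**Proposition 2.1** *Under (H1)–(H5), the sets $\{x:t(x)=\emptyset\}$ and $\bigcap_\eta s(\eta)$ coincide, and they equal the set $S$ of a radial map.*

*Proof* Put $P(x)=K\cap\{x+\lambda(\zeta-x):\lambda>0,\ \zeta\in t(x)\}$. By (H3), $P(x)$ is convex and does not contain $x$. It contains $t(x)$, and it is empty if $t(x)$ is empty. By (H5) and (H1),
$$\zeta\in t(u),\ u\in\,]x,\zeta[\ \Longrightarrow\ x\notin s(u)\ \Longrightarrow\ u\in t(x).\tag{2.1}$$
Let $\eta\in P(u)$ and $u\in\,]x,\eta[$. Then $u\in\,]x,\zeta[$ for some $\zeta\in t(u)$. Hence $u\in t(x)$ and $\eta\in P(x)$. This proves (R2).

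If $t(x)\ne\emptyset$, then (H4) and (2.1) give a point $u$ with $x\notin s(u)$. By (H2) and (H1), $u\in t(x')$ for all $x'$ near $x$. This proves (R3) and the inclusion $\bigcap_\eta s(\eta)\subset S$. The reverse inclusion follows from (H1). □

The next statement is a finite form of the familiar device of cutting small caps from a convex set (cf. [15]).

**Proposition 2.2** *Let $L$ be a nonempty compact convex set in a Euclidean space and let $\delta>0$. Then there are compact convex sets $\emptyset=L_0\subsetneq L_1\subsetneq\dots\subsetneq L_n=L$ with $\operatorname{diam}(L_k\setminus L_{k-1})\le\delta$ for all $k$.*

*Proof* Let $L$ lie in the ball $|y|\le R$. If $R\le\delta/2$, remove $L$ in one step. Otherwise put $\rho=(R^2-\delta^2/4)^{1/2}$. For a unit vector $e$, the cap $\{|y|\le R,\ \langle y,e\rangle>\rho\}$ lies within distance $\delta/2$ of $\rho e$. By compactness, finitely many such caps cover the shell $R^2-\delta^2/8\le|y|^2\le R^2$.

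Remove these caps from $L$ one at a time. All intermediate sets are compact and convex, and at the end $R^2$ can be lowered by $\delta^2/8$. Finitely many repetitions complete the proof. □

All polyhedra are compact, and PL means piecewise linear. There is an *elementary collapse* from $Q$ to $Q'$ if $Q=Q'\cup B$, where $B$ is a PL $n$-ball and $D=B\cap Q'$ is a PL $(n-1)$-ball in $\partial B$. Then $Q$ is PL homeomorphic to $(Q'\times\{0\})\cup(D\times[0,1])$. A polyhedron is *collapsible* if finitely many elementary collapses reduce it to a point. Equivalently, some triangulation of it can be reduced to a vertex by removing simplices through free faces. We need the following standard fact (see [18, Chap. 3]).

**Proposition 2.3** *A PL ball $B$ collapses onto every collapsible subpolyhedron $L$ of $\partial B$.*

Indeed, a regular neighbourhood $D$ of $L$ in $\partial B$ is a ball. So $B$ collapses onto $D$, and $D$ collapses onto $L$.

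## 3 Main results

We begin with two lemmas. In both, $P$ is radial, all sets $M(\eta)$ are closed, and $W\subset X$ is a nonempty closed convex symmetric set. Put
$$M_W(\eta)=K\cap(M(\eta)+W),\qquad S_W(L)=\bigcap_{\eta\in L}M_W(\eta),\qquad S_W(\emptyset)=K.$$
These sets are compact and contain $S$. They have two further properties.

(a) For $x\in K$, the set $\{\eta\in K:x\notin M_W(\eta)\}$ is convex, being the intersection of the sets $P(x')$ with $x'\in K\cap(x+W)$.

(b) The set $M_W(\eta)$ is star-shaped about every $p\in K\cap(\eta+W)$. This follows from (R2) and the convexity of $W$.

Fix compact convex sets $L'\subsetneq L\subset K$. Let $\Gamma=\operatorname{cl}(L\setminus L')$, and assume that $\Gamma-p\subset\frac12W$ for some $p\in K$. Put $J=S_W(\Gamma)$. Then $S_W(L)=S_W(L')\cap J$, and $J$ is star-shaped about $p$ by (b).

**Lemma 3.1** *The set $S_W(L')\cup J$ is star-shaped about $p$.*

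*Proof* Let $x\in S_W(L')$, and suppose that some $u\in[x,p]$ belongs neither to $J$ nor to $S_W(L')$. Then $u\notin M_W(\eta)\cup M_W(\eta')$ for some $\eta\in\Gamma$ and $\eta'\in L'$. The closed sets $\Gamma$ and $L'$ cover $[\eta,\eta']$, so this segment contains a point $\zeta\in\Gamma\cap L'$. By (a), $u\notin M_W(\zeta)$.

On the other hand, $x\in M_W(\zeta)$ since $\zeta\in L'$, and $M_W(\zeta)$ is star-shaped about $p$ since $\zeta\in\Gamma$. Hence $u\in M_W(\zeta)$, a contradiction. □

**Lemma 3.2** *For each open subset $O$ of $K$ containing $S_W(L)$, there is a continuous map $r:K\longrightarrow K$ which fixes every point of $J$ and maps $S_W(L')$ into $O$. If $W$ is a neighbourhood of $0$, then $r$ can be chosen to map $S_W(L')$ into $S_W(L)$.*

*Proof* Write $x_t=(1-t)x+tp$ and $\theta(x)=\min\{t\in[0,1]:x_t\in J\}$. The function $\theta$ is lower semicontinuous, since $\theta(x)\le t$ means $x_t\in J$. Lemma 3.1 and the closedness of $S_W(L')$ give
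$$x\in S_W(L'),\ 0\le t\le\theta(x)\ \Longrightarrow\ x_t\in S_W(L').\tag{3.1}$$
The compact sets $J$ and $S_W(L')\setminus O$ are disjoint. Choose an open balanced neighbourhood $V$ of $0$ such that $J+V$ misses the second set. Since $J+V$ is star-shaped about $p$, the set
$$I(x)=\{t\in[0,\theta(x)]:x_t\in J+V\}$$
is an interval.

If $x\in J+V$, then $0\in I(x')$ for all $x'$ near $x$. Otherwise $\theta(x)>0$, and a number slightly smaller than $\theta(x)$ belongs to $I(x')$ for all $x'$ near $x$. A partition of unity therefore yields a continuous function $\tau$ with $\tau(x)\in I(x)$. By (3.1), the map $r(x)=x_{\tau(x)}$ is as required.

Now let $W$ be a neighbourhood of $0$, and let $\theta(x)<t\le1$. Then $x_t=(1-\gamma)x_{\theta(x)}+\gamma p$ with $\gamma\in\,]0,1]$. Hence $x_t\in M(\eta)+(1-\gamma/2)W$ for every $\eta\in\Gamma$, and so $K\cap(x_t+\frac\gamma2W)\subset J$. It follows that $\theta(x')\le t$ for $x'$ near $x$. Thus $\theta$ is continuous, and we may take $\tau=\theta$. □

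**Theorem 3.1** *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space $X$, and let $P:K\longrightarrow2^K$ be radial. Then $S$ is nonempty and compact, and the following statements hold.*

1. *For every neighbourhood $N$ of $S$ in $K$, there is a continuous map $r:K\longrightarrow N$ with $r(x)=x$ for all $x\in S$.*
2. *The set $S$ has trivial shape, i.e., it is contractible in each of its neighbourhoods. In particular, it is connected and all its reduced Čech homology groups vanish.*
3. *If $S$ is a neighbourhood retract of $K$, for instance if it is homeomorphic to a polyhedron, then it is a retract of $K$ and is contractible.*
4. *If $X$ is locally convex, then $S$ has a base of neighbourhoods in $K$ consisting of retracts of $K$.*

*Proof* Replace $P(x)$ by the set of points which belong to $P(x')$ for all $x'$ near $x$. This set is a directed union of convex sets, so it is convex. The change replaces $M(\eta)$ by its closure, which preserves (R2). By (R3) it does not alter $S$. So we may assume that all sets $M(\eta)$ are closed. In particular, $S$ is compact.

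Let $N\supset S$ be open in $K$. By compactness, $\bigcap_{i=1}^mM(\eta_i)\subset N$ for some $\eta_1,\dots,\eta_m\in K$. Let $L$ be the convex hull of these points. As $\varepsilon\downarrow0$, the compact sets $M_W(\eta_i)$ with $W=\varepsilon(K-K)$ decrease to $M(\eta_i)$. Hence, for one such $W$,
$$S\subset S_W(L)\subset N.\tag{3.2}$$
The set $\frac12W$ contains a neighbourhood of $0$ in the finite-dimensional space spanned by $L-L$. Proposition 2.2 therefore gives a chain $L_0,\dots,L_n$ such that Lemma 3.2 applies to each pair $L_{k-1}\subset L_k$, with any $p\in L_k\setminus L_{k-1}$.

Put $O_n=N$. For $k=n,\dots,1$, let $r_k$ be the map given by Lemma 3.2 for the open set $O_k\supset S_W(L_k)$, and put $O_{k-1}=r_k^{-1}(O_k)$. Then $O_{k-1}\supset S_W(L_{k-1})$, and finally $O_0=K$. Thus $r=r_n\circ\dots\circ r_1$ maps $K$ into $N$ and fixes every point of $S$. If $S$ were empty we could take $N=\emptyset$, which is absurd. This proves nonemptiness and statement 1.

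The inclusion $S\subset N$ factors through the contractible set $K$, so it is null-homotopic. Together with the continuity of Čech homology, this gives statement 2. For statement 3, compose $r$ with a retraction of a neighbourhood onto $S$.

If $X$ is locally convex, then (3.2) also holds for some closed convex symmetric neighbourhood $W$ of $0$. The second part of Lemma 3.2 now makes $r$ a retraction onto $S_W(L)$. This set contains $K\cap(S+W)$, which proves statement 4. □

*Remark 3.1* Nonemptiness of $S$ also follows from the KKM lemma. Elementary proofs of KKM type statements for convex sets are given in [8], and the segment argument of Lemma 3.1 resembles the one in Komiya's proof of Sion's theorem [12]. In Theorem 3.1 the sets $M(\eta)$ need only be star-shaped, and the conclusion describes their intersection.

We turn to linear problems. For a polytope $K$ and a nonempty compact convex set $\Lambda$ of linear functionals, put $S(K,\Lambda)=\bigcup_{\lambda\in\Lambda}\operatorname{argmin}_K\lambda$. This is a union of faces of $K$.

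**Lemma 3.3** *The polyhedron $S(K,\Lambda)$ is collapsible.*

*Proof* We use induction on the size of the family $\mathcal F$ of nonempty faces contained in $S(K,\Lambda)$. Fix $\mu_0\in\Lambda$ and a Euclidean norm on functionals. For $F\in\mathcal F$, the set $\Lambda_F=\{\lambda\in\Lambda:F\subset\operatorname{argmin}_K\lambda\}$ is nonempty, compact and convex. Let $\lambda_F$ be its unique point nearest to $\mu_0$. Put $t_F=|\lambda_F-\mu_0|$ and $t=\max_Ft_F$.

If $t=0$, then $S(K,\Lambda)$ is the polytope $\operatorname{argmin}_K\mu_0$. Let $t>0$. Choose $t'\in[0,t[$ such that no $t_F$ lies in $]t',t[$, and put $\Lambda'=\{\lambda\in\Lambda:|\lambda-\mu_0|\le t'\}$. Then $S(K,\Lambda')$ is the union of the faces with $t_F<t$. It is collapsible by induction.

Let $t_F=t$, $\lambda=\lambda_F$ and $G=\operatorname{argmin}_K\lambda$. If $F\subset F'\in\mathcal F$, then $\Lambda_{F'}\subset\Lambda_F$. The maximality of $t$ and the uniqueness of nearest points give $\lambda_{F'}=\lambda$, so $F'\subset G$. Thus $G$ is the only maximal member of $\mathcal F$ containing $F$, and $t_G=t$. We claim that
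$$G\cap S(K,\Lambda')=S(G,\Lambda').\tag{3.3}$$
The inclusion $\subset$ is clear. Conversely, a face which minimizes $\mu\in\Lambda'$ on $G$ minimizes $(1-\varepsilon)\lambda+\varepsilon\mu$ on $K$ for small $\varepsilon>0$. This functional belongs to $\Lambda$, and its distance from $\mu_0$ is less than $t$. This proves (3.3).

The set (3.3) lies in the relative boundary of $G$ and is collapsible by induction. By Proposition 2.3, $G$ collapses onto it. The part removed meets no other maximal member of $\mathcal F$. Doing this for every such $G$ collapses $S(K,\Lambda)$ onto $S(K,\Lambda')$. □

Let $\Delta$ be a simplicial complex with finite vertex set $V$. We regard $|\Delta|$ as a subset of the simplex $K_V=\operatorname{co}\{e_v:v\in V\}\subset\mathbb R^V$. Call $\Delta$ *realizable* if there are linear functionals $c_\sigma$, one for each nonempty face $\sigma$, such that:

(L1) $c_\sigma(e_v)=0$ for $v\in\sigma$, and $c_\sigma(e_v)>0$ for $v\notin\sigma$.

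(L2) For every non-face $\rho\subset V$, there are $x,y\in K_V$ with $\operatorname{supp}x\subset\rho$ and $c_\sigma(y)<c_\sigma(x)$ for all $\sigma$.

It is enough to give $c_\sigma$ for a family of faces which includes the maximal ones. Indeed, (L2) involves finitely many strict inequalities, so for $\tau\subset\sigma$ one may take $c_\tau(x)=c_\sigma(x)+\varepsilon\sum_{v\in\sigma\setminus\tau}x_v$ with small $\varepsilon>0$.

For a realizable complex, the weakly efficient set of $(c_\sigma)_\sigma$ on $K_V$ is $|\Delta|$. Each point of $|\Delta|$ minimizes one of the criteria. A point $x'$ whose support is a non-face $\rho$ is improved in all criteria by $x'+\varepsilon(y-x)$, which lies in $K_V$ for small $\varepsilon>0$.

**Lemma 3.4** *If $\Delta$ is realizable, then so is the complex $\Delta'$ obtained by either of the following operations, in which $u$ is a new vertex.*

1. *Attaching the cone $u*L$, where the subcomplex $L\subset\Delta$ is itself a cone with apex $w$.*
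2. *Stellar subdivision at $u$ of a face $\tau$ with $|\tau|\ge2$.*

*Proof* 1. For a face $\sigma$ of $\Delta$, extend $c_\sigma$ by a large value $R$ at $e_u$. For a maximal face $\sigma$ of $L$, define the functional of $\sigma\cup\{u\}$ by extending $c_\sigma$ by $0$ at $e_u$. Then (L1) holds.

Let $\rho$ be a non-face of $\Delta'$. If $\rho\setminus\{u\}$ is a non-face of $\Delta$, its pair $x,y$ still works. Otherwise $u\in\rho$ and $\rho\setminus\{u\}\notin L$. Let $x$ be the barycentre of $\rho$ and let $y=e_w$. Functionals of the first kind are at least $R/|\rho|$ at $x$, which exceeds their values at $y$ if $R$ is large. Those of the second kind are positive at $x$. They vanish at $y$, because every maximal face of $L$ contains $w$.

2. Let $\pi$ be the linear map which fixes $e_v$ for $v\in V$ and sends $e_u$ to the barycentre of $\tau$. Let $\delta>0$ be small and let $\sigma$ be a maximal face of $\Delta$. If $\tau\not\subset\sigma$, then $\sigma$ remains a face, and we give it the functional $c_\sigma(\pi x)-\delta x_u$. If $\tau\subset\sigma$, then $\sigma$ is replaced by the faces $(\sigma\setminus\{v\})\cup\{u\}$ with $v\in\tau$. We give them the functionals $c_\sigma(\pi x)+\delta x_v$. Then (L1) holds.

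Let $\rho$ be a non-face of $\Delta'$. If $\tau\subset\rho$, take the barycentre of $\tau$ for $x$ and take $y=e_u$. Since $\pi x=\pi y$, all inequalities in (L2) hold. If $\tau\not\subset\rho$, let $x$ be the barycentre of $\rho$. The support of $\pi x$ is then a non-face of $\Delta$. So some $y\in K_V$ satisfies $c_\sigma(y)<c_\sigma(\pi x)$ for all $\sigma$. For small $\delta$ this gives (L2). □

**Theorem 3.2** *For a nonempty polyhedron $Q$, the following statements are equivalent.*

1. *$Q$ is collapsible.*
2. *$Q$ is PL homeomorphic to the weakly efficient set of a linear problem on a polytope.*
3. *$Q$ is PL homeomorphic to the efficient set of a linear problem on a polytope.*

*Proof* By separation, the weakly efficient set is $S(K,\operatorname{co}\{f_1,\dots,f_m\})$. The efficient points are the minimizers of combinations of the $f_i$ with strictly positive weights [10]. Finitely many combinations suffice, since $K$ has finitely many faces. If $\Lambda$ is their convex hull, the efficient set is $S(K,\Lambda)$. So statements 2 and 3 each imply statement 1, by Lemma 3.3.

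Let $Q$ be collapsible. We show by induction on the number of elementary collapses that $Q$ is PL homeomorphic to a realizable complex. A point is realizable. For the inductive step we may assume that $Q=(|\Delta|\times\{0\})\cup(D\times[0,1])$, where $\Delta$ is realizable and $D$ is a subpolyhedron of $|\Delta|$.

The set $D$ is a finite union of finite intersections of closed half-spaces. For each bounding hyperplane in turn, perform stellar subdivisions of the edges which cross it, at the crossing points. Each subdivision lowers the number of crossing edges. At the end $D$ is a subcomplex, and the complex is still realizable by Lemma 3.4.

Let $v_1,\dots,v_k$ be the vertices of $D$. Let $D_i$ be the copy of $D$ in which $v_1,\dots,v_i$ are replaced by new vertices $v_1',\dots,v_i'$. For $i=1,\dots,k$, attach the cone with apex $v_i'$ over the closed star of $v_i$ in $D_{i-1}$. These cones form the standard triangulation of $D\times[0,1]$. Each attachment is an operation of the first kind in Lemma 3.4. This completes the induction and proves statement 2.

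Finally, add the criteria $c_\sigma(x)\pm\varepsilon x_v$ for all $\sigma$ and $v$. For small $\varepsilon>0$ the weakly efficient set is unchanged. If $x$ lies in the face $\sigma$ and $y$ is no worse than $x$ in any criterion, then $c_\sigma(y)=c_\sigma(x)=0$, and hence $y=x$. So all weakly efficient points are efficient, which proves statement 3. □

*Remark 3.2* Lemma 3.3 adapts Wegner's sweeping argument [21]. The closest results known to us are those of Chen, Frick and Shiu [4] and Jeffs and Novik [11] on collapsibility of nerves of convex covers of convex sets. The first operation of Lemma 3.4 is the inverse of an elementary strong collapse [2]. An analogous realization of collapsible polyhedra, by CAT(0) cube complexes, appears in [1].

**Corollary 3.1** *A polyhedron $Q$ is contractible if and only if, for some $q$, the product $Q\times[0,1]^q$ is homeomorphic to the solution set of Problem $(P)$ with a radial map. The problem can then be chosen linear.*

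*Proof* If $Q$ is contractible, then $Q\times[0,1]^q$ is collapsible for large $q$ [6,7], and Theorem 3.2 applies. The map $P$ of a linear problem is clearly radial. The converse follows from Theorem 3.1. □

It remains to see whether "contractible" can be replaced by "collapsible" for polyhedral solution sets in Theorem 3.1. The next lemma produces pseudomonotone problems from families of straight lines.

**Lemma 3.5** *Let $K\subset\mathbb R^n$ be compact and convex, and let $U_1,\dots,U_k$ be disjoint relatively open subsets of $K$. Assume that for each $U=U_i$ there are a locally Lipschitz map $w:\mathbb R^n\longrightarrow\mathbb R^n$ and a linear functional $\ell$ such that:*

*(i) $\ell(w(x))=1$ and $w(x+tw(x))=w(x)$ for all $x$ and $t$.*

*(ii) For $x\in U$, the ray $\{x-tw(x):t\ge0\}$ misses $K\setminus U$.*

*(iii) For $x\in U$, we have $x+tw(x)\in K$ for some $t>0$.*

*Then $K\setminus\bigcup_iU_i$ is the solution set of a vector variational inequality on $K$ with $C=\mathbb R^{2n}_+$ and a Lipschitz weakly pseudomonotone map $\Phi$.*

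*Proof* We use the maximum norm and first treat a single set $U$. By (iii), a maximizer of $\ell$ on $K$ lies outside $U$, so $K\setminus U\neq\emptyset$. Put
$$g(x)=\inf_{t\ge0}\operatorname{dist}(x-tw(x),K\setminus U).$$
By (i), the infimum can locally be taken over a fixed bounded interval. So $g$ is locally Lipschitz. By (i) and (ii), $g(x-tw(x))\ge g(x)$ for $t\geq0$, and a point $x\in K$ satisfies $g(x)>0$ exactly when $x\in U$.

Let $\kappa>0$ be a Lipschitz constant of $g$ and $w$ on a neighbourhood of $K$. Put $\psi(x)=g(x)\exp(-2\kappa(\ell(x)-\min_K\ell))$. Let $\Phi(x)v$ have the $2n$ components
$$g(x)\big[\pm(v-\ell(v)w(x))_j-\psi(x)\ell(v)\big],\quad j=1,\dots,n.$$
Then $\Phi$ is Lipschitz on $K$ and vanishes on $K\setminus U$. Moreover, for $x\in K$,
$$\Phi(x)v\in-\operatorname{int}C\iff\|v-\ell(v)w(x)\|<\psi(x)\ell(v).\tag{3.4}$$
The right-hand side forces $x\in U$ and $\ell(v)>0$. By (iii) and (3.4), the solution set is $K\setminus U$.

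To prove (1.1), let $\Phi(\eta)v\in-\operatorname{int}C$ with $\ell(v)=1$. We must show that this inclusion persists along $x_t=\eta-tv$, $t\ge0$, while $x_t\in K$. Put $e(t)=\|v-w(x_t)\|$ and $a(t)=\psi(x_t)$. For $s>0$, the point $x_{t+s}$ is at distance $se(t)$ from $x_t-sw(x_t)$. At the latter point $w$ equals $w(x_t)$, and $g$ is at least $g(x_t)$. Hence, almost everywhere,
$$e'\le\kappa e,\qquad\frac d{dt}g(x_t)\ge-\kappa e,\qquad a'\ge2\kappa a-\kappa e.$$
Thus $(a-e)'\ge2\kappa(a-e)$. Since $a-e$ is Lipschitz and positive at $0$, it stays positive, as required.

For several sets $U_i$, take the sum of the corresponding maps. It coincides with the $i$th map on $U_i$ and vanishes outside $\bigcup_i U_i$, so it has the same properties. □

**Theorem 3.3** *There is a vector variational inequality on a triangular prism in $\mathbb R^3$, with $C=\mathbb R^6_+$ and a Lipschitz weakly pseudomonotone map, whose solution set is homeomorphic to a two-dimensional polyhedron but not to any collapsible polyhedron.*

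*Proof* Let $H$ be a triangle with barycentric coordinates $h=(h_1,h_2,h_3)$, indices being taken modulo $3$. Let $K=H\times[-1,1]$, with last coordinate $z$. Put
$$b_j=\min\{h_{j-1},h_j\}\,(h_j-h_{j-1}),\qquad m_j=\tfrac12h_j(h_{j+1}-h_{j-1}).$$
These functions take values in $]-1,1[$. Define six relatively open subsets of $K$ by
$$\begin{aligned}U_j^+&=\{h_j<h_{j+1},\ h_j<1/3,\ b_j<z<m_j\},\\ U_j^-&=\{h_j<h_{j-1},\ h_j<1/3,\ m_j<z<b_{j+1}\}.\end{aligned}$$

*Step 1: the solution set.* Let $w_j$ be the vector field
$$\dot h_{j-1}=1,\qquad\dot h_j=0,\qquad\dot h_{j+1}=-1,\qquad\dot z=-h_j.$$
It is constant along its own lines, and so is $z-m_j$. Along $-w_j$ in $K$, the coordinate $z$ grows at rate $h_j$. The rate of $b_j$ is $h_j$ where $h_{j-1}>h_j$, and $2h_{j-1}-h_j\le h_j$ where $h_{j-1}<h_j$. So $z-b_j$ does not decrease along $-w_j$. In the same way, $b_{j+1}-z$ does not decrease along $w_j$. Therefore $U_j^\pm$ satisfies (i)–(iii) of Lemma 3.5 with $w=\pm w_j$ and $\ell=\pm dh_{j-1}$.

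Let $H_j$ be the triangle where $h_j$ is the smallest coordinate. On $H_j$ we have $b_{j+1}-b_j=h_j(1-3h_j)\ge0$, and $m_j$ is the mean of $b_j$ and $b_{j+1}$. Over a point with $h_j<\min\{h_{j-1},h_{j+1}\}$, only $U^-_{j-1},U_j^+,U_j^-,U^+_{j+1}$ can have nonempty vertical sections. These sections are the consecutive intervals
$$]m_{j-1},b_j[,\qquad]b_j,m_j[,\qquad]m_j,b_{j+1}[,\qquad]b_{j+1},m_{j+1}[.\tag{3.5}$$
The first occurs exactly when $h_{j-1}<1/3$, and the last exactly when $h_{j+1}<1/3$. Thus the six sets are disjoint over a dense subset of $H$. Being open, they are disjoint.

Let $\Omega$ be the closure of their union. It projects onto $H$. Let $U^\uparrow$ (resp. $U^\downarrow$) consist of the points of $K$ strictly above (resp. below) all points of $\Omega$ on the same vertical line. These two sets are relatively open and satisfy (i)–(iii) with constant vertical fields. By Lemma 3.5, the complement $S$ of all eight sets is the solution set of a problem of the required kind.

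The set $S$ is compact and semialgebraic, hence triangulable. By (3.5), it has at most five points over each interior point of $H_j$ with $h_{j\pm1}\neq1/3$. So $S$ has empty interior, and $\dim S\le2$.

*Step 2: a subset without free edges.* On the segment $I_j=H_{j-1}\cap H_j$, put $\gamma=h_j(1-3h_j)$. There the functions $b_{j-1},m_{j-1},b_j,m_j,b_{j+1}$ equal $-\gamma,-\gamma/2,0,\gamma/2,\gamma$, respectively. The points over $I_j$ which belong to one of the six sets are those with $0<|z|<\gamma/2$.

Let $Z$ be the union of the following fifteen closed discs: the graphs of $b_j$, $m_j$ and $b_{j+1}$ over $H_j$, and the vertical discs $\{\gamma/2\le\pm z\le\gamma\}$ over $I_j$, for $j=1,2,3$. They lie in $\Omega$ and miss the six sets. Hence $Z\subset S$.

These discs form a cell complex with four vertices, namely the corners and the centre of $H\times\{0\}$. Its edges are the three sides of $H\times\{0\}$ and five arcs over each $I_j$. Each side lies in three discs, and each arc lies in two. Consequently,
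$$\text{every non-vertex point of }Z\text{ lies in an open disc embedded in }Z.\tag{3.6}$$

*Step 3: non-collapsibility.* Suppose that some topological triangulation of $S$ collapses to a vertex. Let $\sigma$ be one of its triangles, and let $\sigma^*$ be its interior with the vertices of $Z$ deleted. The set $Z\cap\sigma^*$ is closed in $\sigma^*$. It is also open, by (3.6) and invariance of domain. Since $\sigma^*$ is connected, either $\sigma\subset Z$ or $Z\cap\sigma^*=\emptyset$. The first case occurs, because $\dim Z=2$.

Let $\sigma$ be the first triangle contained in $Z$ to be removed. Let $x$ be an interior point of its free edge which is not a vertex of $Z$. All other triangles at this edge were removed earlier, so they are not contained in $Z$. Hence $Z$ coincides with $\sigma$ near $x$. By invariance of domain, this contradicts (3.6). □

*Remark 3.3* The set $S$ of Theorem 3.3 is contractible by Theorem 3.1. By Theorem 3.2, it is not homeomorphic to the efficient or weakly efficient set of any linear problem. The set $Z$ is a variant of the dunce hat [22]: the boundary of a disc runs along each side of $H$ forwards, backwards and forwards again.

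*Remark 3.4* In general, trivial shape cannot be improved to contractibility in Theorem 3.1. In $[0,1]\times[-1,1]$, apply Lemma 3.5 with vertical fields to the regions above and below the closure of the graph of $\sin(1/x)$. The resulting solution set is not path connected.

## 4 Some special cases

We first return to Problem $(P_\alpha)$. In the next theorem, $E$ and $K$ are nonempty convex subsets of locally convex Hausdorff spaces, not necessarily compact. A map is *compact* if its image lies in a compact subset of its target. It is *acyclic* if it is upper semicontinuous and its values are nonempty compact sets with vanishing reduced rational Čech homology. Put
$$T_\alpha(z,\xi)=\{x\in A(z,\xi):\alpha(F(z,\xi,x,\eta),C(z,\xi,x,\eta)),\ \forall\eta\in A(z,\xi)\}.$$

**Theorem 4.1** *Let $A:E\times K\longrightarrow2^K$ be a compact map with nonempty closed convex values, and let $B:E\times K\longrightarrow2^E$ be a compact acyclic map. Assume that:*

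*(i) For each $(z,\xi)$, conditions (H1)–(H5) hold on $A(z,\xi)$ with $f=F(z,\xi,\cdot,\cdot)$, $c=C(z,\xi,\cdot,\cdot)$ and some $\beta,g,d$.*

*(ii) The map $T_\alpha$ has closed graph.*

*Then Problem $(P_\alpha)$ has a solution.*

*Proof* The map $T_\alpha$ is compact and closed, hence upper semicontinuous. It is acyclic by Proposition 2.1 and Theorem 3.1. So $B\times T_\alpha$ is a compact acyclic map of $E\times K$ into itself. By [16, Theorem 7], every such map on a nonempty convex subset of a locally convex Hausdorff space has a fixed point. This point solves $(P_\alpha)$. □

*Remark 4.1* Consider the assumptions of [19, Theorem 3.4] other than the acyclicity of the sets $S_\beta(z,\xi)$ defined there. They imply (i), by [19, Corollary 3.1]. Proposition 2.1 then gives $T_\alpha=S_\beta$, and (ii) follows from [19, Lemma 3.1] and the closedness of $A$. So that acyclicity assumption is always satisfied and can be deleted.

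In the remaining results, $K$ is again a nonempty compact convex subset of a Hausdorff topological vector space.

**Theorem 4.2** *Let $f:K\times K\longrightarrow Y$. For $x\in K$, let $C(x)\ne Y$ be a convex cone with nonempty interior. Assume that, for all $x,\eta\in K$:*

*(i) $f(x,x)=0$, and $f(x,\cdot)$ is continuous and $C(x)$-convex.*

*(ii) $f(x,\eta)\notin-\operatorname{int}C(x)$ implies $f(\eta,x)\notin\operatorname{int}C(\eta)$.*

*(iii) The set $\{u\in[x,\eta]:f(u,\eta)\in-\operatorname{int}C(u)\}$ is open in $[x,\eta]$.*

*Then the conclusions of Theorem 3.1 hold for $\{x\in K:f(x,\eta)\notin-\operatorname{int}C(x),\ \forall\eta\in K\}$.*

*Proof* Let $\alpha(x,\eta)$ and $\beta(x,\eta)$ be the premise and the conclusion of (ii). Conditions (H1)–(H4) are immediate. Let $u=(1-t)x+t\eta$ with $0<t<1$. By (i), $(1-t)f(u,x)+tf(u,\eta)\in C(u)$. So $f(u,\eta)\in-\operatorname{int}C(u)$ implies $f(u,x)\in\operatorname{int}C(u)$, which is (H5). It remains to apply Proposition 2.1 and Theorem 3.1. □

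*Remark 4.2* For a constant cone and $f(x,\eta)=\Phi(x)(\eta-x)$, condition (ii) is (1.1). By separation, it holds whenever all scalarizations by nonzero functionals of the dual cone are pseudomonotone. For single-valued problems on compact sets, Theorem 4.2 therefore asks for less monotonicity than the connectedness results of [9,23] and has a stronger conclusion. Those papers also treat unbounded sets, which we do not consider.

**Theorem 4.3** *Let $C\ne Y$ be a closed convex cone with nonempty interior. Let $f:K\longrightarrow Y$ be continuous, and let $\{x\in K:f(x)\in y-C\}$ be convex for all $y\in Y$. Then the conclusions of Theorem 3.1 hold for the weakly efficient set of $f$.*

*Proof* We show that the map $P$ of example (ii) is radial. Clearly $x\notin P(x)$, and continuity gives (R3). Fix $e\in\operatorname{int}C$. Any two points of $P(x)$ belong, for small $\varepsilon>0$, to the convex set $\{\eta:f(\eta)\in f(x)-\varepsilon e-C\}\subset P(x)$. This gives (R1).

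Let $\eta\in P(u)$ and $u\in\,]x,\eta[$. Put $a=f(x)-f(\eta)$ and $c=f(u)-f(\eta)\in\operatorname{int}C$. Let $t$ be the least nonnegative number with $a+tc\in C$. Both $f(x)$ and $f(\eta)$ belong to $f(x)+tc-C$, and hence so does $f(u)$. This means that $a+(t-1)c\in C$. Minimality forces $t=0$. Therefore $a\in c+C\subset\operatorname{int}C$, i.e., $\eta\in P(x)$. This proves (R2). □

*Remark 4.3* By Theorem 4.3, the acyclicity assumptions (ii) of [19, Corollary 3.3] and (i) of [19, Corollary 3.5] hold whenever the constraint sets and the lower level sets of the frozen objectives are convex. The proper quasiconvexity used in [19] for this purpose is not needed.
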